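# A Short Proof of the Risk Bound for Classification under Partial Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The dIMP-Classifier of Goddard and Xiang predicts labels in a new environment from labeled training environments and unlabeled test features. Their main theorem bounds its test risk in terms of non-invariance, estimation error, and sample complexity. We give a short proof of this bound with the same constants. By comparing losses at each point before averaging, we reduce the argument to two pointwise inequalities, the optimality of the selected pair, and one application of the bounded differences inequality. We also make explicit the conditions that the original proof uses tacitly, and show that the bound is false without the two that concern boundedness.

## 1 Introduction and Problem Formulation

A classifier may fail in a new environment when the mechanism generating the label has changed. Consider features $X^s\in\mathcal X\subseteq\mathbb R^m$ and a label $Y^s\in[1:L]$ in environments $s\in\mathcal E=\mathcal E_{\text{train}}\cup\{t\}$, with supports that do not depend on $s$. Labels are observed only in the training environments. From the test environment $t$ we receive i.i.d. features $x_1,\dots,x_n$, independent of the training data. The test risk of a classifier $h$ that reads the features indexed by $S$ is $\mathsf R^t(h):=\mathsf P(h(X^t_S)\ne Y^t)$, evaluated on a fresh observation with $h$ held fixed.

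Goddard and Xiang [1] approach this problem through class-conditional means. A *pair* $k=(C,S)$ consists of disjoint subsets of $[1:m]$ with $|C|=L-1$. Define the $L\times L$ matrix $V_k^s(x)$ and the vector $\psi_k(x)$ by

$$
\text{column $y$ of }V^s_k(x):=\begin{bmatrix}\mathsf E[X^s_C\mid X^s_S=x,\,Y^s=y]\\ 1\end{bmatrix},
\qquad
\psi_k(x):=\begin{bmatrix}\mathsf E[X^t_C\mid X^t_S=x]\\ 1\end{bmatrix}.
$$

**Assumption 1.** Every matrix $V_k^s(x)$ is invertible.

**Definition 1** ([1]). A pair $k$ has the *discrete invariant matching property* (dIMP) if $V^s_k$ is the same for all $s\in\mathcal E$.

The dIMP-Classifier searches over pairs, and [1, Theorem 1] compares its test risk with that of the best dIMP pair. Our contribution is a simpler proof of that theorem. After a motivating example (Section 2), we state the theorem and examine its hypotheses (Section 3). The proof consists of identity (2) below and Appendix A.1, and it uses no result from [1].

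### 1.1 Test Risk via Conditional Losses

We regard functions of $x_S$ as functions on $\mathcal X$. Write $Qf$ for the integral of $f$ under the law of $X^t$, write $Q_nf:=\frac1n\sum_i f(x_i)$, and let $A_y$ denote row $y$ of a matrix $A$. Norms are Euclidean, and suprema are assumed measurable.

Put $\rho^s_{y,k}(x,w):=(V^s_k(x)^{-1})_y\,w$. Given a classifier $h_k$ for the pair $k$, its *environment-label loss* (EY-loss), computed with the matrix of environment $s$, is

$$
\ell^s_k(x):=1-\rho^s_{h_k(x),k}\bigl(x,\psi_k(x)\bigr). \tag{1}
$$

Let $p_k(x)$ be the vector of probabilities $\mathsf P(Y^t=y\mid X^t_S=x)$. The law of total expectation says that $\psi_k=V^t_kp_k$. Hence $\ell_k^t(x)$ is the conditional probability that $h_k$ errs at $x$, and

$$
0\le \ell^t_k\le 1,\qquad \mathsf R^t(h_k)=Q\ell^t_k . \tag{2}
$$

This holds for every pair, invariant or not.

### 1.2 Related Works

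Invariant causal prediction [2] asks for a conditional law of the target that is common to all environments. The invariant matching property allows that law to change. It was developed for regression in [3], for binary labels in [4], and for general discrete labels in [1]. Inverting a matrix of class-conditional means is also the basis of the label-shift correction in [5].

The closest work is [1], which contains the only earlier proof of the theorem that we know. That proof splits the excess risk into seven differences among the true risk, a surrogate population risk, and two empirical risks. It bounds them in five groups, using three estimates from the proof of an auxiliary risk bound [1, Proposition 3] and a quoted uniform convergence theorem. We share its elementary ingredients: the relation $\psi_k=V_k^tp_k$, the Cauchy–Schwarz inequality, and the optimality of the selected pair. The saving comes from starting at (2) and working with losses. The auxiliary bound and the seven-term decomposition are no longer needed, and both pairs are handled at once.

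Estimating an error rate by averaging conditional error probabilities over unlabeled data is a classical idea [6, 7]. Candidates are also compared directly on the unlabeled target sample in [8], for regression. Our probabilistic step is the standard Rademacher argument [9, 10], which we write out.

## 2 Why Compare Losses Pointwise? A Motivating Example

Let $L=2$ and $C=\{1\}$. Suppose that, for all $x$, the two class-conditional means of $X_1$ are $(3\tau,-\tau)$ in the test environment and $(\tau,-3\tau)$ in a training environment $e$, where $\tau>0$. Then

$$
(V^t_k)^{-1}=\frac14\begin{bmatrix}1/\tau&1\\-1/\tau&3\end{bmatrix},
\qquad
(V^e_k)^{-1}=\frac14\begin{bmatrix}1/\tau&3\\-1/\tau&1\end{bmatrix}. \tag{3}
$$

Applied to $\psi_k$, the first matrix returns $p_k$ and the second returns $p_k+(\frac12,-\frac12)^\top$. Thus $|\ell^t_k-\ell^e_k|=\frac12$ at every point, whichever label is predicted. A comparison of this kind survives averaging under both $Q$ and $Q_n$, even if the classifier depends on the sample, so it has to be made only once. The same is true of the estimation error.

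## 3 Methods and Analysis

### 3.1 The dIMP-Classifier

For each pair, let $\widehat V_k$ be an invertible estimate of the matrix, obtained from the pooled training data, and let $\widehat\psi_k$ be an estimate of $\psi_k$. The procedure of [1] forms

$$
\widehat p_k:=\widehat V_k^{-1}\widehat\psi_k,\qquad
h_k(x):=\arg\max_y\,\widehat p_{k,y}(x),\qquad
\widehat\ell_k(x):=1-\widehat p_{k,h_k(x)}(x),
$$

and returns $h_{\hat k}$, where

$$
\hat k\in\arg\min_k\ \bigl\{Q_n\widehat\ell_k+\Lambda_k\bigr\}. \tag{4}
$$

The penalty $\Lambda_k$ is a weight $\lambda\ge0$ times a sum of absolute differences between mean residuals in the training environments. We use only that $\Lambda_k\ge 0$. The benchmark $k^*$ minimizes $\mathsf R^t(h_k)$ over the dIMP pairs.

### 3.2 Risk Upper Bound

Fix $e\in\mathcal E_{\text{train}}$. The invariance term and the estimation term are

$$
\Delta_k:=d\,\sup_{x,y}\bigl\|(V^e_k(x)^{-1})_y-(V^t_k(x)^{-1})_y\bigr\|,
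$$

$$
\varepsilon:=\sup_{k,x,y}\Bigl(d\,\bigl\|(\widehat V_k(x)^{-1})_y-(V^e_k(x)^{-1})_y\bigr\|+\eta\,\bigl\|\widehat\psi_k(x)-\psi_k(x)\bigr\|\Bigr),
$$

with $d$ and $\eta$ as in the theorem. For independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal L$ is $\mathcal R_n(\mathcal L):=\mathsf E\sup_{f\in\mathcal L}|\frac1n\sum_i\sigma_if(x_i)|$.

The definition of the EY-loss in [1] leaves the environment $s$ in (1) unspecified, and the proof there takes $s=e$. We cover both $s=e$ and $s=t$.

**Theorem 1** (Goddard and Xiang [1, Theorem 1]). *Let $s\in\{e,t\}$. Under Assumption 1, suppose that for all $k$, $x$ and $y$:*

1. *$\rho^e_{y,k}(x,\cdot)$ is $\eta$-Lipschitz;*
2. *its arguments $\psi_k(x)$ and $\widehat\psi_k(x)$ have norm at most $d$;*
3. *$\ell^s_k$ belongs to a class $\mathcal L$ of $[0,B]$-valued functions that does not depend on the test sample.*

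*Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathsf R^t(h_{\hat k})\le \mathsf R^t(h_{k^*})
+\underbrace{\Delta_{\hat k}+\Lambda_{k^*}}_{\text{invariance}}
+\underbrace{4\mathcal R_n(\mathcal L)+2B\sqrt{\frac{\log(2/\delta)}{2n}}}_{\text{sample complexity}}
+\underbrace{2\varepsilon}_{\text{estimation}} . \tag{5}
$$

Appendix A.1 proves this with $\log(1/\delta)$ in place of $\log(2/\delta)$. Note that $\varepsilon$ is the supremum of a sum, exactly as stated in [1]. The proof given there arrives at the sum of two suprema, which can be larger. The pointwise argument gives the stated form directly.

### 3.3 On the Hypotheses

Three requirements in Theorem 1 are used in the proof in [1] but are not written in the statement there.

- **The norm bound covers $\widehat\psi_k$.** The last estimate of [1, Appendix A.2] treats $\widehat\psi_k(x)$ as a member of the set $\mathcal W$ on which the norm is bounded by $d$. This is reused for the terms $C_1,C_2$ of [1, Appendix A.3].
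- **The class $\mathcal L$ is fixed.** The terms $B_1,B_2$ there are bounded by [10, Theorem 2.1], which concerns a fixed class. One may take the losses of all classifiers that the fitting procedure can return. If the estimates are fitted on separate data, one loss per pair suffices.
- **The losses lie in $[0,B]$.** The statement in [1] has $|\ell|\le B$, but its constant comes from rescaling [10, Theorem 2.1], which is about $[0,1]$-valued functions. For $s=t$ this adds nothing: by (2), we may discard every member of $\mathcal L$ that takes a negative value.

No proof of (5) can dispense with the first requirement, or with the third when $s=e$.

**Proposition 1.** *Theorem 1 becomes false under either of the following changes:*

*(a) Condition 2 is imposed only on $\psi_k$;*

*(b) $s=e$, and $[0,B]$ is replaced by $[-B,B]$ in Condition 3.*

The counterexamples are in Appendix A.2 and play no part in the proof of Theorem 1. Remark 1 in Appendix A.1 gives the bound that does hold under these weaker conditions.

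## 4 Conclusion and Discussion

The guarantee for the dIMP-Classifier follows from one observation: the loss minimized in (4) is uniformly within $\Delta_k+\varepsilon$ of the true conditional probability of error. The procedure is therefore an approximate empirical risk minimizer in the test environment, although it sees no test labels. Invariance enters the proof only through $\Delta_{k^*}=0$. On the same event, (5) thus holds with any pair $k$ in place of $k^*$ once $\Delta_k$ is added to the right side. This gives a guarantee even when no pair is exactly invariant.

## A Proofs

### A.1 Proof of Theorem 1

We use the bounded differences inequality [11]: if $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $c$, then $Z\le \mathsf EZ+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

*Proof.* Fix $k$ and $x$, and let $a^t,a^e,\widehat a$ be row $h_k(x)$ of the inverses of $V^t_k(x),V^e_k(x),\widehat V_k(x)$. By Cauchy–Schwarz and Conditions 1 and 2, at the point $x$,

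$$
|\ell^t_k-\ell^e_k|=|(a^e-a^t)\psi_k|\le\Delta_k,
\qquad
|\ell^e_k-\widehat\ell_k|=|(\widehat a-a^e)\widehat\psi_k+a^e(\widehat\psi_k-\psi_k)|\le\varepsilon. \tag{6}
$$

Let $Z:=\sup_{f,g\in\mathcal L}(Q-Q_n)(f-g)$. Starting from (2),

$$
\begin{aligned}
\mathsf R^t(h_{\hat k})-\mathsf R^t(h_{k^*})=Q(\ell^t_{\hat k}-\ell^t_{k^*})
&\overset{(a)}{\le} Q_n(\ell^e_{\hat k}-\ell^e_{k^*})+\Delta_{\hat k}+Z\\
&\overset{(b)}{\le} Q_n(\widehat\ell_{\hat k}-\widehat\ell_{k^*})+2\varepsilon+\Delta_{\hat k}+Z\\
&\overset{(c)}{\le} \Lambda_{k^*}+2\varepsilon+\Delta_{\hat k}+Z .
\end{aligned}
$$

In $(a)$, replacing $t$ by $e$ costs $\Delta_{\hat k}$, by (6) and $\Delta_{k^*}=0$, and replacing $Q$ by $Q_n$ costs $Z$. The replacements are made in this order if $s=e$, and in the opposite order if $s=t$. Step $(b)$ is (6), and $(c)$ is (4) with $\Lambda_{\hat k}\ge0$.

To bound $Z$, take an independent copy $(x_i')$ of the sample. Jensen's inequality, the symmetry of swapping $x_i$ with $x_i'$, and the triangle inequality give

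$$
\mathsf EZ\le 2\,\mathsf E\sup_{f\in\mathcal L}|(Q-Q_n)f|
\le 2\,\mathsf E\sup_{f\in\mathcal L}\Bigl|\frac1n\sum_{i=1}^n\sigma_i\bigl(f(x_i')-f(x_i)\bigr)\Bigr|
\le 4\mathcal R_n(\mathcal L).
$$

Each $f-g$ takes values in $[-B,B]$, so the bounded differences inequality applies with $c=2B/n$. With probability at least $1-\delta$ we get $Z\le4\mathcal R_n(\mathcal L)+2B\sqrt{\log(1/\delta)/(2n)}$, and (5) follows. ∎

**Remark 1.** The same proof covers the weaker conditions of Proposition 1. If only $\|\psi_k\|\le d$ is known, (6) holds once $d$ is replaced by $d+\|\widehat\psi_k(x)-\psi_k(x)\|$ inside $\varepsilon$. If $\mathcal L$ is only $[-B,B]$-valued, restrict the supremum in $Z$ to $g\ge0$, which is allowed because $\ell^e_{k^*}=\ell^t_{k^*}\ge0$. Then $c=3B/n$, and (5) holds with $3B$ in place of $2B$.

### A.2 Proof of Proposition 1

*Proof.* In both examples $\lambda=0$ and the features are conditionally independent children of $Y$. We take the version of $V^s_k(x)$ that is constant in $x$. The estimates are deterministic and $\mathcal L$ has one loss per pair. Bounding the supremum by a sum gives $\mathcal R_n(\mathcal L)\le|\mathcal L|B/\sqrt n$.

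**Part (a).** Let $L=m=3$, let all environments coincide, and let $Y$ be uniform. Then every pair has the dIMP and we may take $B=1$. The class-conditional means of $X_1,X_2,X_3$, listed over $y=1,2,3$, are

$$
(\tfrac16,0,0),\qquad(1,3,0),\qquad(0,z,-z),\qquad\text{where } z:=\sqrt{(1/18)^2+(4/3)^2}.
$$

Let $X_2$ equal its conditional mean, so that it determines $Y$. Let $X_1,X_3$ take the values $\pm M$. As $M\to\infty$, the posterior given $X_1$ or $X_3$ tends to the uniform one. We compute with the limiting $\psi_k$ and return to finite $M$ at the end.

For $C=\{1,2\},\{1,3\},\{2,3\}$, the matrices $V^{-1}$ are

$$
\begin{bmatrix}6&0&0\\-2&\frac13&0\\-4&-\frac13&1\end{bmatrix},\qquad
\begin{bmatrix}6&0&0\\-3&\frac1{2z}&\frac12\\-3&-\frac1{2z}&\frac12\end{bmatrix},\qquad
\begin{bmatrix}-2&\frac3z&3\\1&-\frac1z&-1\\1&-\frac2z&-1\end{bmatrix},
$$

so we may take $\eta=6$. The largest norm of a $\psi_k(x)$ is $d=\sqrt{1+z^2}$. It is attained by $k_0=(\{1,2\},\emptyset)$, where $\psi=(\frac1{18},\frac43,1)^\top$. It is also attained by $k_1=(\{1,3\},\{2\})$ when $X_2$ indicates label 2 or 3, where $\psi=(0,\pm z,1)^\top$.

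Let $b_1,b_2,b_3$ be the standard basis and let $0<\theta\le\frac13$. Use exact estimates for the other four pairs, so that their largest score is $\frac13$. For $k_0$ and $k_1$ use the following.

| Case | $\widehat\psi-\psi$ | $\widehat V^{-1}-V^{-1}$ | Largest score |
|---|---|---|---|
| $k_0$ | $\frac\theta{12}b_1$ | $\frac{\theta}{2d\lVert\widehat\psi\rVert}(b_1-b_3)\widehat\psi^\top$ | $\widehat p_1=\frac13+\frac\theta2+\frac{\theta\lVert\widehat\psi\rVert}{2d}$ |
| $k_1$, label 1 | $-\frac\theta6b_1$ | $0$ | $\widehat p_1=1-\theta$ |
| $k_1$, label $y\in\{2,3\}$ | $0$ | $\frac\theta{d^2}(b_1-b_y)\psi^\top$ | $\widehat p_y=1-\theta$ |

The two rank-one updates multiply the determinant by a factor greater than $1$ and by $1-\theta z^2/d^2>0$, respectively. They also preserve column sums. Hence $\widehat V$ exists and has a last row of ones. Each line of the table contributes exactly $\theta$ to $\varepsilon$, so $\varepsilon=\theta$.

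For $k_0$ we have $\|\widehat\psi\|>d$, so its score strictly exceeds $1-\theta$ at $\theta=\frac13$. By continuity, fix $\theta<\frac13$ for which this still holds. Then $\hat k=k_0$ for every sample. Its classifier is constant and has risk $\frac23$, while $h_{k_1}$ has risk $0$.

Keep these estimates for finite $M$, and let $d$ be the actual maximum of $\|\psi_k(x)\|$. The selection and the two risks are unchanged. The right side of (5) tends to $2\theta<\frac23$ as $M,n\to\infty$. Thus, for any fixed $\delta$ and large $M,n$, the bound fails with probability one.

**Part (b).** Let $L=m=2$ and, for large $n$, put

$$
\gamma:=9+\sqrt{\log(2/\delta)/2},\qquad \mu:=\gamma/\sqrt n,\qquad \tau:=1/n.
$$

In every environment let $X_2=\tau\mathbf 1_{Y=2}$, and let $(Y,X_1)$ have the following four outcomes. The variable $D$ is defined below.

| Outcome | $Y=1,\ X_1=0$ | $Y=2,\ X_1=0$ | $Y=1,\ X_1>0$ | $Y=2,\ X_1<0$ |
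|---|---|---|---|---|
| Probability | $\frac16$ | $\frac16$ | $\frac16-\mu$ | $\frac12+\mu$ |
| $D$ | $-1$ | $0$ | $-\frac12$ | $\frac12$ |

In the last two outcomes $|X_1|$ is exponential, with scales chosen to give the class-conditional means of Section 2. Take $\widehat V_k=V^e_k$ and $\widehat\psi_k=\psi_k$, and break ties toward label 1. Then $\varepsilon=0$, and we may take $d=\sqrt{1+9\tau^2}$.

By (3), both pairs with $C=\{1\}$ have $\Delta_k=d/2$ and always predict label 1, at risk $\frac23+\mu$. The losses $\ell^e_k$ of the pairs $(\{1\},\{2\})$, $(\{1\},\emptyset)$, $(\{2\},\{1\})$, $(\{2\},\emptyset)$ are, in order,

$$
\mathbf 1_{X_2=\tau}-\tfrac12,\qquad \tfrac16+\mu,\qquad \tfrac12\mathbf 1_{X_1=0},\qquad \tfrac13-\mu .
$$

All lie in $[-B,B]$ for $B=\frac12$. The third pair is $k^*$, with risk $\frac16$. The fourth is never selected, since the second has a smaller loss.

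Let $D$ be the first loss minus the third. If $Q_nD<0$, a pair with $C=\{1\}$ is selected and the excess risk is $\frac12+\gamma/\sqrt n$. Since $4\mathcal R_n(\mathcal L)\le 8/\sqrt n$, the bound (5) allows at most $\frac12+O(n^{-2})+(\gamma-1)/\sqrt n$. It therefore fails on this event for large $n$.

The variable $D$ is bounded, with mean $\mu$ and second moment $\frac13$. By the Lindeberg central limit theorem, $\mathsf P(Q_nD<0)\to\Phi(-\sqrt3\,\gamma)$, where $\Phi$ is the standard normal distribution function. As $\delta\to0$, this limit is $\delta^{3/4+o(1)}$. For a small fixed $\delta$ and large $n$, the bound thus fails with probability greater than $\delta$. ∎
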